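\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Asymptotic Normality for the Robust Actor-Critic Bandit, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actor-critic bandit can be used to test which context variables matter, provided that the limiting distribution of its estimates is known. Kim, Yang and Kim (2022) state that this distribution is normal even when the critic is misspecified. Their proof treats the estimates as a joint solution of two estimating equations. We give a short proof for such estimates, using only calculus, the orthogonality of martingale differences, and the limit theorems for i.i.d.\ variables. The published algorithm does not always approach a joint solution, and a three-armed example shows that the theorem is false as printed. Once a missing transpose is restored in the variance, our proof covers every instance in which the conclusion is true for that algorithm. After one line is added to the algorithm, it covers every instance that satisfies the original assumptions.
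\end{abstract}

\section{Introduction}

A contextual bandit algorithm learns a policy from data that the policy itself collects. In mobile health, each context variable has a cost in battery life or privacy, so one would like to test whether the policy needs it. The observations are dependent and the reward model is rarely correct, and a useful test must allow for both.

\citet{KYK} proposed an actor-critic algorithm for this purpose. Their main result (their Theorem 2) states that its estimates are asymptotically normal under a misspecified critic, and that the plug-in variance estimator is consistent. Most of the proof is spent on consistency. It uses the Glivenko--Cantelli theorem, Azuma's inequality on shrinking covers, two applications of an argmax theorem, and a case analysis along subsequences. A further lemma removes the constraint on the critic, and a martingale central limit theorem (CLT) gives the limit.

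We replace these steps with two observations. First, the supremum of a smooth function is bounded by integrals of its derivatives, so one variance calculation gives consistency together with its rate. Second, if the optimal policy is run on the same random numbers as the algorithm, its scores are i.i.d.\ and close to those of the algorithm, so the ordinary CLT suffices.

We do not prove the statement exactly as printed, because it is false in two respects. The variance $\Lambda^{-1}V^*\Lambda^{-1}$ needs a transpose on its last factor. More seriously, the algorithm fits the critic at the \emph{previous} actor parameter, whereas the proof uses the critic equation at the \emph{current} one. This lag can destroy even consistency. Our contributions are the following.
\begin{itemize}
\item We give a short proof of consistency, asymptotic normality and consistency of the variance estimator for all estimates that solve the two equations up to $o_P(t^{-1/2})$ (Theorems \ref{cons} and \ref{main}).
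\item We show that one extra line in the algorithm guarantees this accuracy, under the original assumptions and the original condition on the constraint radius (Theorem \ref{main}).
\item For the algorithm as printed, we show that this accuracy is also \emph{necessary} for the claimed limit, so no true case of the theorem is lost. We also give a sufficient condition for it and a counterexample (Propositions \ref{nec}--\ref{counter}).
\end{itemize}
Section \ref{asym} contains the whole proof of the theorem. The Supplementary Material concerns only the last item and is not used in that proof.

\subsection{Related Works on Inference from Bandit Data}

\citet{Lei} proved asymptotic normality for an actor-critic bandit with a correct linear critic. \citet{KYK} removed the linearity assumption by using the compatible critic of \citet{Sutton}. Under misspecification, \citet{Chen} treated weighted least squares for the $\varepsilon$-greedy policy. The closest general results are those of \citet{GX25,GX26} on approximate roots of inverse-probability-weighted equations. Their limit theorems assume that the policy stabilizes, which here is part of the claim, and rest on a martingale CLT. They also show numerically that LinUCB can fail to stabilize. Oscillation of greedy updates is well known in approximate policy iteration \citep{Wagner}, and our counterexample is of that kind.

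The tools that we combine are not new. Lemma \ref{unif} uses an elementary Sobolev inequality, a standard device for statistical random fields \citep{Yoshida,HM}. The coupling in Lemma \ref{couple} was used for batched experiments by \citet{LO}. The final linearization and the Newton step are classical \citep[Chapter 5]{vdV}.

\section{Preliminaries}

\subsection{Problem Formulation}

At time $t$ the agent sees contexts $b_t=(b_{t,1},\dots,b_{t,N})$, with $b_{t,i}\in\R^d$. It selects an arm $a_t$ and observes the entry $r_{t,a_t}$ of the reward vector $r_t$. The arm is drawn from the softmax policy
\[
\pi_\theta(b_t,i)=\frac{\exp(b_{t,i}^\top\theta)}{\sum_j\exp(b_{t,j}^\top\theta)}
\]
at the latest estimate $\theta=\hat\theta_{t-1}$. We realize these draws with i.i.d.\ uniform variables $\eta_t$ on $(0,1)$, independent of the contexts and rewards:
\[
a_t(\vartheta)=\min\Big\{k:\sum_{i\le k}\pi_\vartheta(b_t,i)\ge\eta_t\Big\},\qquad a_t=a_t(\hat\theta_{t-1}).
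\]
This choice does not affect the law of the data.

\subsection{Notations}

We stack the critic and actor parameters as $z=(\mu,\theta)\in\R^{2d}$. We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for convergence in distribution, and $\mathcal G_t$ for the $\sigma$-field generated by $(b_\tau,r_\tau,\eta_\tau)_{\tau\le t}$. The letter $K$ denotes nonrandom constants that do not depend on $t$.

\subsection{Compatible Critic and Target Parameters}

The critic is $x_{t,i}(\theta)^\top\mu$, where the centered contexts and their covariance matrix are
\[
x_{t,i}(\theta)=b_{t,i}-\sum_j\pi_\theta(b_t,j)b_{t,j},\qquad
F_t(\theta)=\sum_i\pi_\theta(b_t,i)\,x_{t,i}(\theta)x_{t,i}(\theta)^\top .
\]
Put $F(\theta)=\E F_t(\theta)$. For a penalty $\lambda>0$, the two objectives are
\[
U(\mu,\theta)=\E\sum_i\pi_\theta(b_t,i)\{r_{t,i}-x_{t,i}(\theta)^\top\mu\}^2,\qquad
J(\mu,\theta)=\E\sum_i\pi_\theta(b_t,i)\,b_{t,i}^\top\mu-\lambda\|\theta\|^2 .
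\]
The target is $z^*=(\mu^*,\theta^*)$, where $\theta^*$ maximizes $\E\sum_i\pi_\theta(b_t,i)r_{t,i}-\lambda\|\theta\|^2$ and $\mu^*$ minimizes $U(\cdot,\theta^*)$. With subscripts denoting gradients, let
\[
S(z)=\begin{pmatrix}U_\mu(z)\\ J_\theta(z)\end{pmatrix},\qquad
\Lambda=\nabla S(z^*)=\begin{pmatrix}U^*_{\mu\mu}&U^*_{\mu\theta}\\ J^*_{\theta\mu}&J^*_{\theta\theta}\end{pmatrix}.
\]

\section{Algorithm and Proposed Proof}

\subsection{Estimating Functions}

The empirical objectives of \citet{KYK} are
\begin{align*}
\hat U^t(\mu,\theta)&=\frac1t\sum_{\tau=1}^t\frac{\pi_\theta(b_\tau,a_\tau)}{\pi_{\hat\theta_{\tau-1}}(b_\tau,a_\tau)}\{r_{\tau,a_\tau}-x_{\tau,a_\tau}(\theta)^\top\mu\}^2,\\
\hat J^t(\mu,\theta)&=\frac1t\sum_{\tau=1}^t\sum_i\pi_\theta(b_\tau,i)\,b_{\tau,i}^\top\mu-\lambda\|\theta\|^2 .
\end{align*}
We work with their gradients. The score at time $\tau$, had the arm been drawn from $\pi_\vartheta$, is
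\[
\psi_\tau(z;\vartheta)=\begin{pmatrix}
-2\,\dfrac{\pi_\theta(b_\tau,a)}{\pi_\vartheta(b_\tau,a)}\{r_{\tau,a}-x_{\tau,a}(\theta)^\top\mu\}\,x_{\tau,a}(\theta)\\[3mm]
F_\tau(\theta)\mu-2\lambda\theta\end{pmatrix},\qquad a=a_\tau(\vartheta).
\]
The observed score is $\psi_\tau(z)=\psi_\tau(z;\hat\theta_{\tau-1})$. Since $\nabla_\theta\pi_\theta(b_\tau,i)=\pi_\theta(b_\tau,i)x_{\tau,i}(\theta)$,
\[
\hat S_t(z):=\frac1t\sum_{\tau=1}^t\psi_\tau(z)=\begin{pmatrix}\hat U^t_\mu(z)\\ \hat J^t_\theta(z)\end{pmatrix}.
\]

\subsection{Computation}

\begin{algorithm}[h]
\caption{Actor-Improper Critic algorithm, with an added check in line 6}
\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\lambda>0$, $C>1$, $\hat\theta_0=0$, and $\Omega=\{z:\|\mu\|\le C,\ \|\theta\|\le C/(2\lambda)\}$.
\FOR{$t=1,2,\dots$}
\STATE Draw $a_t$ from $\pi_{\hat\theta_{t-1}}(b_t,\cdot)$ and observe $r_{t,a_t}$.
\STATE \textbf{Critic:} $\hat\mu_t\leftarrow\arg\min_{\|\mu\|\le C}\hat U^t(\mu,\hat\theta_{t-1})$.
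\STATE \textbf{Actor:} $\hat\theta_t\leftarrow\arg\max_\theta\hat J^t(\hat\mu_t,\theta)$. Put $\hat z_t=(\hat\mu_t,\hat\theta_t)$.
\STATE \textbf{Check:} if $\|\hat S_t(\hat z_t)\|>\varepsilon_t$, replace $\hat z_t$ by a minimizer of $\|\hat S_t\|$ over $\Omega$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Without line 6, Algorithm \ref{alg} is Algorithm 2 of \citet{KYK}, and we call it the \emph{printed} algorithm. With line 6 and any deterministic tolerances $0\le\varepsilon_t=o(t^{-1/2})$, we call it the \emph{checked} algorithm. Ties are broken by any measurable rule. The choice $\varepsilon_t=0$ returns a joint solution of the estimating equations whenever $\Omega$ contains one.

Both algorithms are analyzed through the residual $e_t=\|\hat S_t(\hat z_t)\|$. The original proof of normality starts from $e_t=0$. We need only
\begin{equation}\label{R}
e_t=o_P(t^{-1/2}).\tag{R}
\end{equation}

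\subsection{Asymptotic Properties and Testing Procedure}\label{asym}

The hypotheses are those of \citet{KYK}, and they remain in force throughout.

\begin{assump}\label{iid} The pairs $(b_t,r_t)$ are i.i.d. \end{assump}
\begin{assump}\label{bdd} $\|b_{t,i}\|\le1$ and $|r_{t,i}|\le1$. \end{assump}
\begin{assump}\label{uniq} The target $z^*$ is unique and is the only zero of $S$. Each $J(\mu,\cdot)$ has exactly one maximizer, and each $U(\cdot,\theta)$ has exactly one minimizer. \end{assump}
\begin{assump}\label{pd} $F(\theta)$ is positive definite for $\theta$ near $\theta^*$. \end{assump}

As in their theorem, we take $C\ge1/\phi^2$, where $\phi^2$ is the least eigenvalue of $F(\theta^*)$. We also take $\Lambda$ to be invertible, which their variance formula presupposes.

We first locate the estimates and the target. By Assumption \ref{bdd}, $0\preceq F_\tau\preceq I$. The actor step gives $2\lambda\hat\theta_t=t^{-1}\sum_\tau F_\tau(\hat\theta_t)\hat\mu_t$, so $\hat z_t\in\Omega$ for all $t$. The equation $\mu^{*\top}U_\mu(z^*)=0$ and the Cauchy--Schwarz inequality give $\mu^{*\top}F(\theta^*)\mu^*\le\{\mu^{*\top}F(\theta^*)\mu^*\}^{1/2}$, whence $\|\mu^*\|\le1/\phi\le\sqrt C<C$. Since $2\lambda\theta^*=F(\theta^*)\mu^*$, the point $z^*$ is interior to $\Omega$.

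\begin{lem}\label{unif}
Let $\Delta_t=\sup_\Omega\|\hat S_t-S\|$. Then $\E\Delta_t\le K/\sqrt t$. Also, $\nabla\hat S_t(z^*)=\Lambda+O_P(t^{-1/2})$.
\end{lem}

\begin{proof}
Fix a cube $Q\supset\Omega$. Every sampling probability is at least $e^{-C/\lambda}/N$, so $\psi_\tau$ and each of its derivatives is bounded on $Q$ by a constant. Averaging over the arm cancels the denominator in $\psi_\tau$, so $\E[\psi_\tau(z)\mid\mathcal G_{\tau-1}]=S(z)$. Thus, for a partial derivative $\partial$ of any fixed order, including zero, $\partial(\hat S_t-S)(z)$ is an average of $t$ bounded martingale differences. These are orthogonal, so
\begin{equation}\label{point}
\E\|\partial(\hat S_t-S)(z)\|\le K/\sqrt t\qquad(z\in Q).
\end{equation}
This proves the second claim.

For a smooth $f$ on an interval of length at least one, averaging $\|f(x)\|\le\|f(y)\|+\int\|f'\|$ over $y$ gives $\sup\|f\|\le\int\|f\|+\int\|f'\|$. Applying this to each coordinate of $Q$ in turn gives
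\[
\sup_Q\|f\|\le\sum_{A\subseteq\{1,\dots,2d\}}\int_Q\|\partial_Af\|,\qquad \partial_A=\prod_{k\in A}\frac{\partial}{\partial z_k}.
\]
Set $f=\hat S_t-S$, take expectations, and use \eqref{point}.
\end{proof}

\begin{thm}\label{cons} {\bf Consistency.}
We have $\|\hat z_t-z^*\|\le K(e_t+\Delta_t)$. In particular, \eqref{R} implies $\hat z_t=z^*+O_P(t^{-1/2})$.
\end{thm}

\begin{proof}
The ratio $\|z-z^*\|/\|S(z)\|$ is bounded near $z^*$ because $\Lambda$ is invertible. It is bounded on the rest of the compact set $\Omega$ because $S$ has no other zero. Finally, $\|S(\hat z_t)\|\le e_t+\Delta_t$.
\end{proof}

Next let $\xi_\tau=\psi_\tau(z^*;\theta^*)$ be the score that the optimal policy would have produced. These vectors are bounded and i.i.d., with mean $S(z^*)=0$. Put $V^*=\E\,\xi_1\xi_1^\top$.

\begin{lem}\label{couple}
If $\hat\theta_t\to\theta^*$ in probability, then $\E\|\psi_\tau(z^*)-\xi_\tau\|^2\to0$ and $\sqrt t\,\hat S_t(z^*)\Rightarrow\mathcal N(0,V^*)$.
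\end{lem}

\begin{proof}
Almost surely $\eta_1$ equals none of the partial sums of $\pi_{\theta^*}(b_1,\cdot)$, and then $a_1(\vartheta)=a_1(\theta^*)$ for all $\vartheta$ near $\theta^*$. By bounded convergence, $h(\vartheta):=\E\|\psi_1(z^*;\vartheta)-\xi_1\|^2\to0$ as $\vartheta\to\theta^*$. The function $h$ is bounded on $\|\vartheta\|\le C/(2\lambda)$, and $\hat\theta_{\tau-1}$ is independent of $(b_\tau,r_\tau,\eta_\tau)$. Hence $\E\|\psi_\tau(z^*)-\xi_\tau\|^2=\E h(\hat\theta_{\tau-1})\to0$. The vectors $\psi_\tau(z^*)-\xi_\tau$ are martingale differences, so by orthogonality again
\[
\E\Big\|\sqrt t\,\hat S_t(z^*)-\frac1{\sqrt t}\sum_{\tau=1}^t\xi_\tau\Big\|^2=\frac1t\sum_{\tau=1}^t\E h(\hat\theta_{\tau-1})\longrightarrow0 .
\]
The CLT for the i.i.d.\ vectors $\xi_\tau$ completes the proof.
\end{proof}

\begin{thm}\label{main} {\bf Asymptotic Normality.}
The checked algorithm always satisfies \eqref{R}. For either algorithm, \eqref{R} implies
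\begin{equation}\label{clt}
\sqrt t\,(\hat z_t-z^*)\Rightarrow\mathcal N(0,\Psi),\qquad \Psi=\Lambda^{-1}V^*\Lambda^{-\top}.
\end{equation}
It also implies that the plug-in estimator $\hat\Psi_t=\hat\Lambda_t^{-1}\hat V_t\hat\Lambda_t^{-\top}$ is consistent, where $\hat\Lambda_t=\nabla\hat S_t(\hat z_t)$ and $\hat V_t=t^{-1}\sum_{\tau\le t}\psi_\tau(\hat z_t)\psi_\tau(\hat z_t)^\top$.
\end{thm}

\begin{proof}
The second derivatives of $\hat S_t$ are bounded on $\Omega$. By Taylor's formula and Lemma \ref{unif}, every random sequence $z_t=z^*+O_P(t^{-1/2})$ satisfies
\begin{equation}\label{taylor}
\hat S_t(z_t)=\hat S_t(z^*)+\Lambda(z_t-z^*)+O_P(1/t).
\end{equation}
First take $z_t=z^*-\Lambda^{-1}\hat S_t(z^*)$, which is allowed because $\|\hat S_t(z^*)\|\le\Delta_t$. This point lies in $\Omega$ with probability tending to one, so $\min_\Omega\|\hat S_t\|=O_P(1/t)$. The checked algorithm therefore has $e_t\le\varepsilon_t+O_P(1/t)$, which gives \eqref{R}.

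Now assume \eqref{R}. Theorem \ref{cons} allows $z_t=\hat z_t$ in \eqref{taylor}, so
\[
\sqrt t\,(\hat z_t-z^*)=-\Lambda^{-1}\sqrt t\,\hat S_t(z^*)+o_P(1),
\]
and Lemma \ref{couple} gives \eqref{clt}.

Replacing $\hat z_t$ by $z^*$ changes $\hat\Lambda_t$ and $\hat V_t$ by at most $K\|\hat z_t-z^*\|$. Thus $\hat\Lambda_t=\Lambda+o_P(1)$ by Lemma \ref{unif}, and $\hat V_t=t^{-1}\sum_\tau\xi_\tau\xi_\tau^\top+o_P(1)=V^*+o_P(1)$ by Lemma \ref{couple} and the law of large numbers.
\end{proof}

\citet{KYK} define $V^*$ as the limit of $t^{-1}\sum_\tau\E[\psi_\tau(z^*)\psi_\tau(z^*)^\top\mid\mathcal F_{\tau-1}]$, where $\mathcal F_{\tau-1}$ is generated by the observed past and $b_\tau$. This is the same matrix. Indeed, by Lemma \ref{couple} the summands differ by $o(1)$ in $L^1$ from the i.i.d.\ matrices $\E[\xi_\tau\xi_\tau^\top\mid b_\tau]$.

If $\Psi_{d+j,d+j}>0$, Theorem \ref{main} shows that $\sqrt t\,\hat\theta_{t,j}/(\hat\Psi_t)_{d+j,d+j}^{1/2}$ is asymptotically standard normal under \eqref{R} and $H_0:\theta_j^*=0$. This justifies their $Z$-test.

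\subsection{The Algorithm as Printed}

It remains to explain why \eqref{R} appears. The next three results concern the printed algorithm and are proved in the Supplementary Material. The first shows that Theorem \ref{main} covers every instance in which \eqref{clt} is true.

\begin{prop}\label{nec}
If the printed algorithm satisfies \eqref{clt}, then it satisfies \eqref{R}.
\end{prop}

The second verifies \eqref{R} from population quantities. Let $\Gamma:\Omega\to\Omega$ be the map given by lines 4 and 5 with $U,J$ in place of $\hat U^t,\hat J^t$. Let $\Lambda_1$ be $\Lambda$ with all blocks except $U^*_{\mu\theta}$ set to zero, and let $\Lambda_0=\Lambda-\Lambda_1$.

\begin{prop}\label{stable}
Suppose that the iterates $\Gamma^k$ converge to $z^*$ uniformly on $\Omega$, that $\Lambda_0$ is invertible, and that $\Lambda_0^{-1}\Lambda_1$ has spectral radius less than one. Then the printed algorithm has $e_t=O(1/t)$ almost surely, so \eqref{clt} holds.
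\end{prop}

The third shows that Theorems 1 and 2 of \citet{KYK} fail without some such condition.

\begin{prop}\label{counter}
Let $d=1$, and take three arms $i\in\{-1,0,1\}$ with $b_{t,i}=i$ and $r_{t,i}=-|i|$. Let $0<\lambda\le1/90$ and $C\ge3/2$. All hypotheses of Section \ref{asym} hold and $\theta^*=0$, but the printed algorithm has $\liminf_t|\hat\theta_t|>0$ almost surely. Moreover, $\Lambda^{-1}V^*\Lambda^{-1}$ is not symmetric.
\end{prop}

The original argument loses the lag in two places. Its consistency proof gives $\hat\theta_{t-1}$ and $\hat\theta_t$ the same limit along a subsequence. Its normality proof uses $\hat U^t_\mu(\hat\mu_t,\hat\theta_t)=0$, although the algorithm supplies only $\hat U^t_\mu(\hat\mu_t,\hat\theta_{t-1})=0$.

\section{Conclusion}

The robust actor-critic test can be justified by a variance bound, a coupling and one Taylor expansion. The argument needs the estimates to solve both estimating equations to within $o_P(t^{-1/2})$. A single critic step followed by a single actor step need not achieve this. The residual is computable from the data, however, and checking it restores the theorem under its original assumptions.

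\begin{thebibliography}{99}

\bibitem[Chen et al.(2021)]{Chen}
H.~Chen, W.~Lu and R.~Song. Statistical inference for online decision-making: In a contextual bandit setting. \emph{Journal of the American Statistical Association}, 116, 2021. arXiv:2010.07283.

\bibitem[Guo and Xu(2025)]{GX25}
Y.~Guo and Z.~Xu. Statistical inference for misspecified contextual bandits. arXiv:2509.06287, 2025.

\bibitem[Guo and Xu(2026)]{GX26}
Y.~Guo and Z.~Xu. Statistical inference for misspecified contextual bandits. arXiv:2606.22639, 2026.

\bibitem[Hirose and Masuda(2018)]{HM}
K.~Hirose and H.~Masuda. Robust relative error estimation. arXiv:1807.04133, 2018.

\bibitem[Kim et al.(2022)]{KYK}
G.-S.~Kim, H.-J.~Yang and J.~P.~Kim. Robust tests in online decision-making. arXiv:2208.09819, 2022. Also in \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 36(9).

\bibitem[Lei et al.(2017)]{Lei}
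H.~Lei, Y.~Lu, A.~Tewari and S.~A.~Murphy. An actor-critic contextual bandit algorithm for personalized mobile health interventions. arXiv:1706.09090, 2017.

\bibitem[Li and Owen(2023)]{LO}
H.~H.~Li and A.~B.~Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.

\bibitem[Sutton et al.(1999)]{Sutton}
R.~S.~Sutton, D.~McAllester, S.~Singh and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{Advances in Neural Information Processing Systems}, 12, 1999.

\bibitem[van der Vaart(1998)]{vdV}
A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wagner(2011)]{Wagner}
P.~Wagner. A reinterpretation of the policy oscillation phenomenon in approximate policy iteration. \emph{Advances in Neural Information Processing Systems}, 24:2573--2581, 2011.

\bibitem[Yoshida(2011)]{Yoshida}
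N.~Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Annals of the Institute of Statistical Mathematics}, 63, 2011.

\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}

\section*{\Large Supplementary Material}

Sections A, B and C prove Propositions \ref{nec}, \ref{stable} and \ref{counter}. Throughout, $\hat z_t$ comes from the printed algorithm. Whenever $\|\hat\mu_t\|<C$, it satisfies
\begin{equation}\label{foc}
\hat U^t_\mu(\hat\mu_t,\hat\theta_{t-1})=0,\qquad \hat J^t_\theta(\hat\mu_t,\hat\theta_t)=0.\tag{L}
\end{equation}

\section{Proof of Proposition \ref{nec}}

Put $y_t=\sqrt t(\hat z_t-z^*)$, $w_t=-\Lambda^{-1}\sqrt t\,\hat S_t(z^*)$ and $v_t=y_t-w_t$. By hypothesis $y_t\Rightarrow\mathcal N(0,\Psi)$. In particular $\hat z_t$ is consistent, so $w_t\Rightarrow\mathcal N(0,\Psi)$ by Lemma \ref{couple}. The expansion \eqref{taylor} gives $\sqrt t\,\hat S_t(\hat z_t)=\Lambda v_t+o_P(1)$, so we must show that $v_t\to0$ in probability.

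The scores are bounded, so $w_t-w_{t-1}=o_P(1)$. The equations \eqref{foc} hold with probability tending to one, and expanding them by \eqref{taylor} gives
\[
\Lambda v_t=\Lambda_1(v_t-v_{t-1})+o_P(1).
\]
Set $v_t=0$ for $t\le0$. By tightness, every subsequence has a further subsequence along which $(w_t,(v_{t+j})_{j\in\mathbb Z})$ converges in law, in the product topology, to some $(w,(\nu_j)_{j\in\mathbb Z})$. In the limit,
\[
\nu_j=\Lambda^{-1}\Lambda_1(\nu_j-\nu_{j-1}),
\]
and $w$ and each $w+\nu_j$ have law $\mathcal N(0,\Psi)$. Hence the $\nu_j$ are bounded in $L^2$, and $\E\|w+\nu_j\|^2=\E\|w\|^2$ gives $\E\|\nu_j\|^2=-2\E[w^\top\nu_j]$. Summing over $j$, we obtain
\[
\sum_{j=-n+1}^n\E\|\nu_j\|^2=-2\,\E\big[w^\top\Lambda^{-1}\Lambda_1(\nu_n-\nu_{-n})\big].
\]
The right side is bounded in $n$. The series therefore converges, and $\nu_{\pm n}\to0$ in $L^2$. But then the right side tends to zero, so every $\nu_j$ vanishes. Thus every subsequential limit of $v_t$ is zero. \qed

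\section{Proof of Proposition \ref{stable}}

The proof of Lemma \ref{unif} applies unchanged to $\hat U^t-U$, $\hat J^t-J$ and $\nabla\hat S_t-\nabla S$. Let $D_t$ be the supremum norm on $\Omega$ of any of these. Then $\sum_k\E D_{k^4}<\infty$, so $D_{k^4}\to0$ almost surely. Boundedness of the summands gives $|D_t-D_{t-1}|\le K/t$, so $D_t\to0$ almost surely. Fix a sample path on which all three convergences hold.

Suppose that $(\hat z_{t-1},\hat z_t)\to(z,z')$ along a subsequence. Passing to the limit in lines 4 and 5 gives $z'=\Gamma(z)$. Here both population optimizers are unique by Assumption \ref{uniq}, which in particular makes the quadratic $U(\cdot,\theta)$ strictly convex. The set $L$ of limit points of $(\hat z_t)$ thus satisfies $L\subseteq\Gamma(L)$, and so $L\subseteq\Gamma^k(\Omega)$ for all $k$. Hence $\hat z_t\to z^*$, and \eqref{foc} holds for all large $t$.

Let $\delta_t=\hat z_t-\hat z_{t-1}$. Subtract \eqref{foc} at consecutive times and use $\sup_\Omega\|\hat S_t-\hat S_{t-1}\|\le K/t$ to get
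\[
(\Lambda_0+o(1))\,\delta_t+(\Lambda_1+o(1))\,\delta_{t-1}=O(1/t).
\]
Choose a norm $|\cdot|$ in which $\Lambda_0^{-1}\Lambda_1$ is a strict contraction. Then $|\delta_t|\le\rho|\delta_{t-1}|+K/t$ for some $\rho<1$ and all large $t$, so $\delta_t=O(1/t)$. Finally, \eqref{foc} gives $e_t\le K\|\delta_t\|$. \qed

\section{Proof of Proposition \ref{counter}}

\subsection{The hypotheses hold}

We drop the time index from the constant contexts and rewards. Let $D=1+2\cosh\theta$, so that $\pi_\theta(i)=e^{i\theta}/D$. The mean reward is $1/D-1$, which is largest at zero, so $\theta^*=0$. Its derivative is $g(\theta)=-2\sinh\theta/D^2$. Also $F(\theta)=1/D+3/D^2$, which is positive and decreasing in $|\theta|$. Hence $q(\theta)=2\lambda\theta/F(\theta)$ is an increasing bijection of $\R$, with $q'(0)=3\lambda$. We have
\[
U_\mu=2\{F(\theta)\mu-g(\theta)\},\qquad J_\theta=F(\theta)\{\mu-q(\theta)\}.
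\]
The unique partial optimizers are $g(\theta)/F(\theta)$ and $q^{-1}(\mu)$. A zero of $S$ has $g(\theta)=2\lambda\theta$, and comparing signs forces $z=0$. Moreover, $\phi^2=2/3$ and
\[
\Lambda=\begin{pmatrix}4/3&4/9\\2/3&-2\lambda\end{pmatrix},\qquad V^*=\begin{pmatrix}8/3&0\\0&0\end{pmatrix}.
\]
Thus all hypotheses hold. The matrix $\Lambda^{-1}V^*\Lambda^{-1}$ is a positive multiple of $(2\lambda,\,2/3)^\top(2\lambda,\,4/9)$, which is not symmetric.

\subsection{The actor does not converge to zero}

Let $W_{t,i}=t^{-1}\sum_{\tau\le t}I(a_\tau=i)/\pi_{\hat\theta_{\tau-1}}(i)$. Each $W_{t,i}-1$ is an average of bounded martingale differences, so $W_t\to\mathbf 1=(1,1,1)$ almost surely, as in Section B. Once all entries of $W_t$ are positive, the algorithm reads $\hat\theta_t=G(\hat\theta_{t-1},W_t)$, where
\[
G(\theta,W)=q^{-1}\left(\operatorname{clip}_{[-C,C]}\frac{\sum_iW_i\,\pi_\theta(i)\,x_i(\theta)\,r_i}{\sum_iW_i\,\pi_\theta(i)\,x_i(\theta)^2}\right).
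\]
The fraction equals $g(\theta)/F(\theta)$ at $W=\mathbf 1$, and $(W_{-1}-W_1)/(W_{-1}+W_1)$ at $\theta=0$. The map $G$ is continuous, and it is smooth near $(0,\mathbf 1)$. At that point
\[
\partial_\theta G=-\kappa,\qquad \partial_{W_i}G=-\frac{i}{6\lambda},\qquad\text{where }\kappa=\frac1{9\lambda}\ge10 .
\]

Consider a path on which $W_t\to\mathbf 1$ and $\hat\theta_t\to0$. On this path $t(W_{t,i}-W_{t-1,i})=3I(a_t=i)-1+o(1)$. Put $s_t=2\lambda t(\hat\theta_t-\hat\theta_{t-1})$. Subtracting consecutive updates gives
\begin{equation}\label{rec}
s_t=-(\kappa+o(1))\,s_{t-1}-a_t+o(1).
\end{equation}
So $|s_t|\ge9|s_{t-1}|-2$ for all large $t$. If $|s_{t-1}|\ge1/3$ at such a time, then $|s_t|$ at least triples at every step from then on, which contradicts $s_t=O(t)$. Hence $|s_t|<1/3$ eventually, and \eqref{rec} gives
\[
|a_t+\kappa s_{t-1}|<1/2\qquad\text{for all large }t.
\]
Given $\mathcal G_{t-1}$, at most one arm satisfies this inequality, and it is drawn with probability at most $1-e^{-C/\lambda}/3$. The inequality therefore holds for all large $t$ with probability zero. We conclude that $P(\hat\theta_t\to0)=0$.

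\subsection{The actor stays away from zero}

The continuous function $G(\cdot,\mathbf 1)$ vanishes only at zero, where its slope is $-\kappa\le-10$. So for every sufficiently small $\epsilon>0$,
\[
\epsilon\le|\theta|\le C/(2\lambda)\quad\Longrightarrow\quad|G(\theta,\mathbf 1)|\ge2\epsilon .
\]
Almost surely $G(\cdot,W_t)\to G(\cdot,\mathbf 1)$ uniformly on this range. Thus, for all large $t$, $|\hat\theta_{t-1}|\ge\epsilon$ implies $|\hat\theta_t|\ge\epsilon$. By the previous subsection, almost every path has some such $\epsilon$ with $|\hat\theta_t|\ge\epsilon$ infinitely often. On that path $|\hat\theta_t|\ge\epsilon$ for all large $t$. \qed

\end{document}
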